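# Abstentions Can Be Worth a Factor of the Dimension: Minimax Active Learning of Halfspaces from a Noisy, Abstaining Labeler

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A learner wants to locate a linear decision boundary in $\mathbb R^d$ by questioning a labeler who may give a wrong label or none at all. The learner knows only an upper bound on the rate of each failure, as a function of the distance to the boundary. Yan, Chaudhuri and Javidi solved this problem for thresholds, where it is nearly optimal to repeat each query until it is answered. They left higher dimensions open.

We determine the minimax query complexity for halfspaces through the origin, up to logarithmic factors, jointly in the dimension, the accuracy and the two bounds. The one-dimensional picture does not carry over. A learner that reads the abstentions can save a factor of $d$ over every learner that merely repeats its queries, although nothing is assumed about the shape of the abstention rate. When the labeler may degrade quickly near the boundary, the whole halfspace costs no more than one of its coordinates. Our algorithm is efficient. It amplifies a faint, expensive signal through a cascade of cheap tests that may be arbitrarily biased.

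## I. Introduction

In active learning, the learner chooses the points to be labeled and tries to identify the underlying classifier with few questions. Real labelers find points near the decision boundary hard: they get them wrong, or decline to label them.

Yan, Chaudhuri and Javidi [12] proposed a model with both effects. In its main case, a point at distance $r$ from the boundary is answered with probability at least $C_2r^\alpha$, and an answer is correct with probability at least $\frac12+C_3r^\beta$. They showed that a threshold can be learned to accuracy $\epsilon$ with about $\epsilon^{-(\alpha+2\beta)}$ queries and no fewer. Their algorithm simply asks again after an abstention, and from its optimality they concluded that abstentions tell the learner little. They left $d$-dimensional instance spaces open.

We solve the problem for halfspaces through the origin, with queries in the unit ball. Estimating the normal vector to accuracy $\epsilon$ means estimating a typical coordinate to accuracy $\epsilon/\sqrt d$. At that margin, one answer costs about $A$ queries and one reliable sign costs about $B$ answers, where
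$$A=C_2^{-1}(\sqrt d/\epsilon)^{\alpha},\qquad B=C_3^{-2}(\sqrt d/\epsilon)^{2\beta}.$$
The natural guess is therefore $d\cdot AB$. Up to logarithmic factors, the true answer is as follows.

| Regime | Minimax number of queries |
|---|---|
| $\beta\le1,\ \alpha\le2$ | $AB\cdot d\,/\min\{B,d\}^{\alpha/2}$ |
| $\beta\le1,\ \alpha\ge2$ | $AB+A\,d^{\,2-\alpha/2}$ |
| $\beta\ge1$ | $AB\,(1+d^{\,2-\alpha/2-\beta})$ |

The table is a special case of one formula, which holds for all monotone bounds of at most polynomial growth. We draw four conclusions.

1. **Abstentions are informative.** Take $\alpha=2$, $\beta=0$, $C_2=1$ and $C_3=d^{-1/2}$. Then about $d^2/\epsilon^2$ queries suffice, which is also what is needed with no label noise at all. Every learner that repeats its queries and looks only at labels needs about $d^3/\epsilon^2$.
2. **The sum $\alpha+2\beta$ no longer determines the cost.** For constant $C_2,C_3$, the pairs $(\alpha,\beta)=(2,0)$ and $(0,1)$ both cost $d^2/\epsilon^2$. The pair $(1,\frac12)$ costs only $d^{3/2}/\epsilon^2$ once $\epsilon\le d^{-1/2}$.
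3. **All coordinates can cost as little as one.** If $\alpha+2\beta\ge4$, the complexity is $AB$.
4. **The savings come from the labeler's consistency.** If its response probabilities may depend on earlier queries, then about $d\cdot AB$ queries are always necessary.

Behind these results is a dilemma for the labeler. If it answers often near the boundary, labels are cheap. If it answers rarely, its silence certifies that a point has small margin, and this certificate is unaffected by label noise. A certificate is coarse, and the labeler decides where to withhold it. The main work is to show that such certificates can nevertheless replace almost all of the expensive labels.

## II. Related Work

Castro and Nowak [2] obtained minimax rates for active learning when noise grows toward the boundary, and [12] added abstentions. The follow-up paper [13] adapts to unknown parameters and treats smooth boundary fragments by solving threshold problems on a grid. It gains from abstentions when their rate is monotone and changes at a guaranteed pace. When the rate is only bounded, it again finds that they can be ignored. Informative abstention is studied asymptotically, in a parametric model, in [10]. We assume neither monotonicity nor a model for the actual abstention rate. Work in which the classifier abstains, such as [15], concerns a different problem.

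For halfspaces without abstention, Chen, Hassani and Karbasi [3] reduce query synthesis with a constant noise rate to planar problems. Under the noise bound above, Wang and Singh [11] prove a lower bound of order $d/\epsilon^{2\beta}$. Margin-based algorithms [1], [11], [14] use about $d^{1+\beta}/\epsilon^{2\beta}$ labels in our normalization. Their bounds are usually written as linear in $d$, but they involve a noise constant that scales as $d^{-\beta/2}$ on the unit ball, where typical margins are of order $d^{-1/2}$. The case $\alpha=0$ of our table closes this gap: the exponent of $d$ is $1+\beta$ for $\beta\le1$, and $\max\{2,\beta\}$ for $\beta\ge1$.

The closest rates are those of Rajaraman, Han, Jiao and Ramchandran [8] for ridge bandits. There the mean response is exactly a known function of the margin, and a learner speeds up as it finds queries of larger margin. Our formula resembles their burn-in bounds. Our lower bound shares their principle that little information implies little correlation; see also [9]. In our model the response is not a function of the margin, so a larger response need not indicate a better direction.

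Several tools are borrowed. The predictor in our lower bound is updated only when it is badly wrong, as in private multiplicative weights [5]. The algorithm uses Gaussian gradient estimates [7] and, like multilevel Monte Carlo [4], combines a few expensive evaluations with many cheap ones. Tracking a heat-smoothed function along a controlled Gaussian walk is familiar from stochastic proofs of functional inequalities [6]. To our knowledge, the cascade of Lemma 3 is new.

## III. Preliminaries

The instance space is the unit ball of $\mathbb R^d$, with $d\ge2$. The true label of $x$ is $\operatorname{sign}\langle w^*,x\rangle$ for an unknown unit vector $w^*$. A query at $x$ returns a fresh draw $Y\in\{-1,+1,\perp\}$ from an unknown law that depends only on $x$. Write
$$q(x)=P(Y\ne\perp\mid x),\qquad \mu(x)=\mathbb E[Y\mid x,\ Y\neq\perp].$$
Given $\epsilon,\delta\in(0,\frac12]$, the learner must output $\hat w$ with $\|\hat w-w^*\|\le\epsilon$, with probability at least $1-\delta$.

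**Assumption 1.** *Whenever $s=\langle w^*,x\rangle\neq0$,*

- *(abstention) $q(x)\ge a(|s|)$;*
- *(noise) $\mu(x)\operatorname{sign}(s)\ge m(|s|)$.*

*Here $a,m:(0,1]\to(0,1]$ are known nondecreasing functions, and $a(r)/r^p$ and $m(r)/r^p$ are nonincreasing for some constant $p\ge1$.*

The bounds of [12] are $a(r)=1-C_1+C_2r^\alpha$ and $m(r)=2C_3r^\beta$. We extend $a$ and $m$ as constants beyond $1$. For $F\in\{a,\sqrt a,m\}$ and $0<r'\le r$, the growth condition gives
$$F(r)\le (r/r')^pF(r'),\qquad F(r)-F(r')\le pF(r)\,\frac{r-r'}{r}.\tag{1}$$

A learner is *blind* if it repeats each query until it is answered and bases all its decisions on the labels alone. For comparison, we also consider *history-dependent* labelers. Their response law may depend on earlier queries, but must obey Assumption 1 at every step.

*Notation.* Let $D$ be the least power of two that is at least $\sqrt d$, and let $\mathcal T=\{1,2,4,\dots,D\}$. For $t,\tau\in\mathcal T$, put $a_t=a(\epsilon t/D)$, $m_t=m(\epsilon t/D)$ and
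$$c_\tau(t)=\begin{cases}1/(a_\tau m_t^2)&t\le\tau,\\ 1/a_t&t>\tau.\end{cases}$$
With all indices ranging over $\mathcal T$, define
$$Q=\max_{\tau,\,T}\ \min_{t\le T}\ T^2t^2c_\tau(t),\qquad Q_{\rm blind}=\max_T\ \min_{t\le T}\ \frac{T^2t^2}{a_tm_t^2},\qquad N=\frac1{a_1m_1^2}.$$
Then $N\le Q\le Q_{\rm blind}\le D^2N$. Finally, let
$$L=L_0+\left\lceil2\log_2\frac{dN}{\epsilon\delta}\right\rceil,$$
where $L_0$ is a sufficiently large integer depending only on $p$. We absorb constants into powers of $L$ without comment.

## IV. Results

We show that the minimax query complexity is $Q$, up to a power of $L$. Section IV-A states the lower bounds, and Section IV-B gives the matching algorithm. All proofs are in the appendix.

### A. Lower Bounds

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\delta=\frac12$. Suppose that, for every $w^*$ and every labeler satisfying Assumption 1, a learner makes at most $n$ queries in expectation and reaches accuracy $\epsilon$ with probability at least $\frac12$. Then:*

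*(a) $n\ge Q/L^{6p+2}$.*

*(b) If the learner is blind, then $n\ge Q_{\rm blind}/L^{6p+2}$.*

*(c) If the guarantee also holds for history-dependent labelers, then $n\ge dN/L^{6p+2}$.*

To read the formula for $Q$, measure margins in units of $\epsilon/D$. Consider a labeler that answers at the flat rate $a_\tau$ up to margin $\tau$, and as rarely as allowed beyond it. Telling margin $t$ from margin $2t$ costs about $c_\tau(t)$ queries, using labels below $\tau$ and abstentions above it. Resolving a single unit of margin, which yields about one bit, costs $t^2c_\tau(t)$. The learner needs about $T^2$ bits before it can produce an informative query of margin above $T$. It pays the best price available below $T$, and the labeler picks the worst $\tau$.

### B. Algorithm and Analysis

The algorithm keeps a unit vector $w$. In each round it searches the subspace $S=w^\perp$ for a direction correlated with the projection of $w^*$, and then takes a small step. Below, $g$ and $g'$ are standard Gaussian vectors in $S$. We write $\operatorname{unit}(z)=z/\|z\|$, with $\operatorname{unit}(0)$ any unit vector of $S$. To query $z$ means to query $\operatorname{unit}(z)$.

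A *test* is a randomized procedure that takes $z\in S$ and either fires or does not. We identify it with its firing probability $f:S\to[0,1]$.

Put $\bar a_t=a(L^{-11}\epsilon t/D)$ and $\bar m_t=m(L^{-11}\epsilon t/D)$. The algorithm guesses a pair $(\tau,\nu)\in\mathcal T^2$, which describes how often and how accurately the labeler really answers. For each $t\in\mathcal T$, the guess defines a test $\psi_t$.

- If $t>\tau$, query $z$ a total of $\lceil L^2/\bar a_t\rceil$ times. Fire if the fraction answered is below $\bar a_t/2$.
- If $t\le\tau$, query $z$ a total of $\lceil L^3/(\bar a_\tau\bar m_t^2)\rceil$ times. Do not fire if there are fewer than $K=\lceil L^2/\bar m_t^2\rceil$ answers. Otherwise let $\hat\mu$ be the mean of the first $K$ labels. For $t>\nu$, fire if $\hat\mu<\bar m_t/2$. For $t\le\nu$, fire if $\hat\mu>\bar m_t/8$.

For $t\le\min\{\tau,\nu\}$ we call $\psi_t$ a *seed*: its firing indicates a positive label. Otherwise it is a *certificate*: its firing indicates that the margin is not large and positive.

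The *alarm* of a certificate is another test. It calls the certificate at $L^3$ independent points $\rho z+\sqrt{1-\rho^2}\,g'$, where $\rho=L^{-3}$, and fires if none of these calls fires.

---

**Algorithm 1.** Learning a halfspace with a cascade of alarms.

**procedure** Amplify$(f_0,\dots,f_J;\ T_1,\dots,T_{J+1})$

1. Set $T_0=\lambda_0=1$, and $\lambda_j=LT_j$ for $j\ge1$.
2. For $0\le j\le J$, set $n_j=L^{11}T_j^2T_{j+1}^2$, $V_j=X_j=0$ and $\omega_j=1$. Let $n=\sum_jn_j$.
3. Repeat $n$ times, stopping early once some index $j$ has been drawn $2n_j$ times:
   - Draw $j$ with probability $n_j/n$, draw $g$, and let $\theta=\lambda_j/(n_j\sqrt{\omega_j})$.
   - Call $f_j$ at $X_j+\sqrt{\omega_j}\,g$.
   - If it fires, add $\theta g$ to $V_j$, and for each $i\in\{j,j+1\}\cap\{1,\dots,J\}$ set $X_i\leftarrow T_i(V_{i-1}-V_i)$ and $\omega_i\leftarrow\omega_i-(T_i\theta)^2$.
4. Output $\operatorname{unit}(V_J)$.

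**procedure** Direction$(\tau,\nu)$

1. Start from $t=D$. Replace $t$ by a minimizer of $t'^2c_\tau(t')$ over $t'\in\mathcal T$ with $t'\le t/2$, and repeat this step until $t\le\min\{\tau,\nu\}$.
2. List the values visited as $t_0<t_1<\dots<t_{J+1}=D$.
3. Let $f_0=\psi_{t_0}$, and let $f_j$ be the alarm of $\psi_{t_j}$ for $1\le j\le J$.
4. Output Amplify$(f_0,\dots,f_J;\ L^{12}t_1,\dots,L^{12}t_{J+1})$.

**procedure** Orient$(v)$

1. With $r_0=L^{-12}\epsilon$, query $v$ a total of $\lceil4L/(a(r_0)m(r_0)^2)\rceil$ times.
2. Output $-v$ if the labels have negative sum, and $v$ otherwise.

**procedure** LearnHalfspace

1. Set $w\leftarrow$ Orient$(e_1)$, $r\leftarrow\sqrt3$ and $\gamma=L^{-11}$.
2. While $r>\epsilon$:
   - In $S=w^\perp$, run Direction$(\tau,\nu)$ $L$ times for each $(\tau,\nu)\in\mathcal T^2$.
   - Apply Orient to every output, and let $v$ be the normalized sum of the results.
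   - Set $w\leftarrow\operatorname{unit}(w+\gamma rv/4)$ and $r\leftarrow r\sqrt{1-\gamma^2/16}$.
3. Output $w$.

---

The key property of Amplify holds for arbitrary tests.

**Lemma 3.** *Let $u\in S$ be a unit vector and let $J<L$. Let $1\le T_1\le\dots\le T_{J+1}=R$ be integers with $R\ge\sqrt d$. Suppose that*

*(i) $\mathbb E[f_0(g)\langle u,g\rangle]\ge L^{-5}$,*

*and that for each $1\le j\le J$,*

*(ii) $\mathbb Ef_j(g)\le L^{-2}$;*

*(iii) $f_j(z)\ge\frac12$ whenever $\langle u,z\rangle\ge L^{-7}T_j$ and $\|z\|\le2LR$.*

*Then, with probability at least $\frac12$, the output $v$ of Amplify satisfies $\langle u,v\rangle\ge L^{-7}$.*

The seed is called only about $T_1^2$ times, which may be far fewer than $d$. So $V_0$ has a useful component along $u$, buried in noise. It pushes the point $X_1$ toward the region where the first alarm must fire. The alarm pushes back, and $V_1$ records these pushes. Because $X_1$ stays out of that region, $V_1$ inherits the component of $V_0$ along $u$. Because $V_1$ is built from many more calls, it has less noise.

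The labeler could make the alarm push in misleading directions. An energy inequality shows that the drift of $V_1$ is nevertheless barely longer than that of $V_0$. The losses add rather than multiply, so the process can run through logarithmically many levels.

**Theorem 4.** *Under Assumption 1, LearnHalfspace makes at most $L^{95+36p}\,Q$ queries. With probability at least $1-\delta$, its output is within distance $\epsilon$ of $w^*$.*

The algorithm uses $O(d)$ arithmetic operations and Gaussian draws per query. We have not tried to reduce the power of $L$.

**Corollary 5.** *For $a(r)=C_2r^\alpha$ and $m(r)=2C_3r^\beta$, the quantity $Q$ is given by the table in Section I, and*
$$Q_{\rm blind}\asymp AB\,\min\{d,\ 1+d^{\,2-\alpha/2-\beta}\}.$$
*The implied constants depend only on $\alpha$ and $\beta$.*

The remaining case of [12] is $C_1<1$. There $a$ is bounded below, so the rates are those for $\alpha=0$, with constants that depend on $C_1$. Since $Q_{\rm blind}\le D^2N\le4dQ$, the factor $d$ in the first example of Section I is the largest possible gap between the two formulas.

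## V. Conclusion

We have determined, up to logarithmic factors, how many queries are needed to learn a homogeneous halfspace from a labeler whose noise and abstention rates are only bounded. In high dimension, a consistent labeler cannot abstain often without revealing where the boundary is.

Our algorithm needs to know the two bounds and to synthesize its queries, and its logarithmic overhead is large. It would be useful to remove these limitations, and to learn whether curved boundaries allow similar savings.

## Appendix

### A. Proofs for the Lower Bounds

Write $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. In this subsection, $C$ denotes absolute constants. We use three standard inequalities:
$$\mathrm{KL}(P\|P')\le C\Big(1+\ln\max_y\tfrac{P(y)}{P'(y)}\Big)H^2(P,P'),\tag{2}$$
$$\mathbb E_PZ\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^Z,\qquad P(G)\le\frac{\mathrm{KL}(P\|P')+\ln2}{\ln(1/P'(G))}.\tag{3}$$
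Inequality (2) follows from $y\ln y-y+1\le C(1+\ln_+y)(\sqrt y-1)^2$. The two in (3) are the Donsker–Varadhan inequality and data processing for an event $G$.

**The prior.** Let $k=d-1$, so that $D^2\le8k$. Let $M$ be a large absolute constant, and set
$$\epsilon_0=M^{-2},\qquad \sigma=M\epsilon/\sqrt k,\qquad \Delta=\sigma L.$$
Draw a standard Gaussian $u\in\mathbb R^k$, and take $w^*=w_u=\operatorname{unit}(1,\sigma u)$. For every fixed $\hat w$,
$$P(\|w_u-\hat w\|\le\epsilon)\le(8/M)^k.\tag{4}$$

To see this, note first that $\|u\|>M\sqrt k$ has probability at most $2^{k/2}e^{-M^2k/4}\le M^{-k}$. On the ball $\|u\|\le M\sqrt k$ we have $\sigma\|u\|\le1$, and there $\sigma\|u-u'\|\le2\|w_u-w_{u'}\|$. The remaining values of $u$ therefore lie in a ball of radius $4\sqrt k/M$. Bounding the Gaussian density by its maximum, this ball has measure at most $(4\sqrt e/M)^k$. This proves (4).

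**A predictor.** In round $i$, the learner chooses $x_i=(b_i,z_i)\in\mathbb R\times\mathbb R^k$ and observes $Y_i$. Let $P_i$ be the law of $Y_i$ given $u$ and the past. Starting from $\hat u_0=0$, define
$$\xi_i=\begin{cases}\operatorname{sign}\langle u-\hat u_{i-1},z_i\rangle&\text{if }|\langle u-\hat u_{i-1},z_i\rangle|>L,\\0&\text{otherwise,}\end{cases}\qquad \hat u_i=\hat u_{i-1}+L\xi_iz_i.$$
Put $s_i=b_i+\sigma\langle u,z_i\rangle$ and $\hat s_i=b_i+\sigma\langle\hat u_{i-1},z_i\rangle$. If $\xi_i=0$, then $|s_i-\hat s_i|\le\Delta$.

Fix $T\in\mathcal T$. Call round $i$ *live* if it takes place, $i\le e^L$, and $|\langle u,z_j\rangle|\le LT$ for all $j\le i$.

**Lemma 6.** *Suppose the expected number of rounds is at most $e^L/10$. Suppose also that there are laws $\hat P_i$, depending only on $(x_i,\hat s_i)$, such that*
$$h:=\mathbb E\sum_{i\text{ live},\ \xi_i=0}H^2(P_i,\hat P_i)\le T^2/L.$$
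*Then the learner reaches accuracy $\epsilon$ with probability less than $\frac12$.*

*Proof.* The *record* consists of the learner's random seed and the pairs $(\xi_i,Y_i)$. It determines the queries, the predictors and the output. Let $\mathbb P$ be the true law. Under a reference law $\mathbb P_0$, draw $(\xi_i,Y_i)$ uniformly from its nine possible values with probability $e^{-2L}$. Otherwise take $\xi_i=0$ and $Y_i\sim\hat P_i$. Under $\mathbb P_0$, the record is independent of $u$.

Let $I$ be the KL divergence of $\mathbb P$ from $\mathbb P_0$, restricted to $u$ and the record of the live rounds. Whether a round is live is determined by $u$ and the earlier record, so the chain rule applies. Each one-round likelihood ratio is at most $9e^{2L}\le e^{3L}$. A round with $\xi_i\ne0$ thus contributes at most $3L$. By (2), a round with $\xi_i=0$ contributes at most $CL(H^2(P_i,\hat P_i)+e^{-2L})$. If $K$ counts the live rounds with $\xi_i\neq0$, then $I$ is finite and
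$$I\le3L\,\mathbb EK+CLh+1.\tag{5}$$

Under $\mathbb P$, each round with $\xi_i\ne0$ decreases $\|u-\hat u_i\|^2$ by at least $2L^2-L^2\|z_i\|^2\ge L^2$. The predictor $\hat u$ after the last live round therefore satisfies
$$L^2K/2\le Z:=\langle u,\hat u\rangle-\|\hat u\|^2/2.$$
Under $\mathbb P_0$, independence gives $\mathbb E_0\exp(\langle u,\hat u_i\rangle-\|\hat u_i\|^2/2)=1$ for each fixed $i$. Summing over $0\le i\le e^L$ gives $\mathbb E_0e^Z\le e^{2L}$. By (3), $L^2\,\mathbb EK/2\le I+2L$. Substituting in (5),
$$I\le 6I/L+13+CLh.$$
Hence $I+\ln2\le C_0T^2$, for an absolute constant $C_0$ that does not depend on $M$.

Let $G$ be the event that either some query among the first $e^L$ has $|\langle u,z_i\rangle|>LT$, or all rounds are live and the output is accurate. This event is determined by $u$ and the live record. By independence and (4),
$$\mathbb P_0(G)\le2e^{L-L^2T^2/2}+(8/M)^k\le e^{-4C_0T^2},$$
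since $T^2\le8k$ and $M,L_0$ are large. By (3), $\mathbb P(G)\le\frac14$. Success outside $G$ requires more than $e^L$ rounds, which has probability at most $\frac1{10}$. ∎

*Proof of Theorem 2.* Suppose that $n$ is below the claimed bound. In particular, $n\le D^2N\le e^L/10$. In each part we construct labelers to which Lemma 6 applies, which gives a contradiction.

For $\tau\in\mathcal T$, put
$$\tilde a(s)=a(\max\{|s|,3\Delta\tau\}),\qquad \tilde m(s)=\operatorname{sign}(s)\,m(|s|),\qquad \tilde m(0)=0.$$
Let $W(s)$ be the law on $(\perp,+1,-1)$ whose vector of square roots is
$$(\cos\vartheta,\ \sin\vartheta\cos\varphi,\ \sin\vartheta\sin\varphi),\qquad \vartheta=\tfrac\pi2\sqrt{\tilde a(s)},\quad\varphi=\tfrac\pi4(1-\tilde m(s)).$$
Its answer rate lies between $\tilde a(s)$ and $3\tilde a(s)$, and its mean label is $\sin(\frac\pi2\tilde m(s))$. For $x=(b,z)$, the number $s=b+\sigma\langle u,z\rangle$ has the sign of $\langle w_u,x\rangle$ and at least its absolute value. So responding with $W(s)$ obeys Assumption 1, as does giving the true label.

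Changing one angle at a time gives
$$H(W(s),W(\hat s))\le2\big|\sqrt{\tilde a(s)}-\sqrt{\tilde a(\hat s)}\big|+2\sqrt{\tilde a(s)}\,|\tilde m(s)-\tilde m(\hat s)|.\tag{6}$$

Now let $|s-\hat s|\le\Delta$ and $|s|\le2\Delta T$. Put $r=\max\{|s|,|\hat s|,\Delta\}$, and let $t$ be the least element of $\mathcal T$ with $r\le3\Delta t$. Then $t\le T$ and $\Delta/r\le1/t$. We have
$$|\tilde m(s)-\tilde m(\hat s)|\le2p\,m(3\Delta t)/t.\tag{7}$$
If $r=\Delta$, this is immediate. Otherwise $s$ and $\hat s$ have the same sign, and it follows from (1).

If $t\le\tau$, then $\tilde a(s)=\tilde a(\hat s)=a(3\Delta\tau)$, so the first term of (6) vanishes. If $t>\tau$, then $r>3\Delta\tau$, and (1) and (7) bound each term of (6) by $4p\sqrt{a(3\Delta t)}/t$. Since $3\Delta\le L^2\epsilon/D$, (1) gives $a(3\Delta t')\le L^{2p}a_{t'}$ and $m(3\Delta t')\le L^{2p}m_{t'}$ for all $t'\in\mathcal T$. In both cases,
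$$H^2(W(s),W(\hat s))\le\frac{L^{6p+1}}{t^2c_\tau(t)}.\tag{8}$$

(a) Take $(\tau,T)$ attaining the maximum in $Q$. The labeler responds with $W(s)$ if $|b|\le\Delta T$, and gives the true label otherwise. A round is one query.

In a live round with $|b_i|>\Delta T$, the response is $\operatorname{sign}(b_i)$, and we let $\hat P_i$ be this point mass. In the other live rounds $|s_i|\le2\Delta T$, and we let $\hat P_i=W(\hat s_i)$. By (8), each term of $h$ is at most $L^{6p+1}T^2/Q$. So $h\le T^2/L$.

(b) Take $T$ attaining the maximum in $Q_{\rm blind}$, and use the same labeler with $\tau=1$. A round now consists of repeating a query until it is answered. Let $P_i$ and $\hat P_i$ be the laws from (a), conditioned on an answer.

In a live round with $|b_i|\le\Delta T$ and $\xi_i=0$, we have $H(P_i,\hat P_i)\le|\tilde m(s_i)-\tilde m(\hat s_i)|$ and $q(x_i)\le3a(3\Delta t)$. By (7),
$$H^2(P_i,\hat P_i)\le\frac{L^{6p+1}a_tm_t^2}{t^2\,q(x_i)}\le\frac{L^{6p+1}T^2}{Q_{\rm blind}}\cdot\frac1{q(x_i)}.$$
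The expected number of queries is $\mathbb E\sum_i1/q(x_i)\le n$. So again $h\le T^2/L$.

(c) Take $T=D$ and $\tau=1$. The labeler computes the predictor itself. It responds with $W(s_i)$ if $\xi_i=0$ and $|\hat s_i|\le\Delta$, and gives the true label otherwise.

Let $\hat P_i=W(\hat s_i)$ if $|\hat s_i|\le\Delta$, and let it be the point mass at $\operatorname{sign}(\hat s_i)$ otherwise. Every nonzero term of $h$ falls under (8) with $t=1$. So $h\le nL^{6p+1}/N\le D^2/L$. ∎

### B. Proofs for the Upper Bound

For $|\rho|\le1$, let $U_\rho F(z)=\mathbb EF(\rho z+\sqrt{1-\rho^2}\,g')$. We use the standard fact that $U_\rho$ multiplies the degree-$\ell$ Hermite component of $F$ by $\rho^\ell$.

**Lemma 7.** *Let $f,\phi:S\to[0,1]$, and let $h(x,\omega)=\mathbb Ef(x+\sqrt\omega\,g)$. Then $\nabla h(x,\omega)=\mathbb E[f(x+\sqrt\omega\,g)\,g]/\sqrt\omega$, and for $\eta^2<\omega$,*
$$\Big|\mathbb E\Big[\phi(g)\Big(h(x+\eta g,\omega-\eta^2)-h(x,\omega)-\eta\langle\nabla h(x,\omega),g\rangle\Big)\Big]\Big|\le\eta^2/\omega.$$

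*Proof.* The gradient formula follows by differentiating the Gaussian density. Let $F(g)=f(x+\sqrt\omega\,g)$ and $\rho=\eta/\sqrt\omega$. Then $h(x+\eta g,\omega-\eta^2)=U_\rho F(g)$. The two subtracted terms are its Hermite components of degrees $0$ and $1$. The remainder has $L^2$ norm at most $\rho^2\|F\|_2\le\rho^2$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 3.*

**Step sizes.** A firing of $f_j$ changes an affected pair $(X_i,\omega_i)$ to $(X_i+\eta g,\ \omega_i-\eta^2)$, where $\eta=\pm T_i\theta$. As long as $\omega_j\ge\frac12$,
$$\eta^2\le 2L^2T_j^2T_{j+1}^2/n_j^2=2L^{-9}/n_j.\tag{9}$$
Each $\omega_i$ is affected by at most two tests, and $f_j$ is called at most $2n_j$ times. By induction, $\omega_i\ge1-8L^{-9}\ge\frac12$ throughout.

**The energy inequality.** Let $h_j$ be the smoothing of $f_j$ from Lemma 7, evaluated at the current $(X_j,\omega_j)$, and let $v_j=\lambda_j\nabla h_j$. In one iteration, the conditional mean increment of $V_j$ is $v_j/n$. For $j\ge1$, that of $X_j$ is therefore $T_j(v_{j-1}-v_j)/n$.

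Apply Lemma 7 to the two draws $i\in\{j-1,j\}$ that affect $X_j$, with $\phi(g)=f_i(X_i+\sqrt{\omega_i}\,g)$. By (9), each contributes an error of at most $(n_i/n)\cdot4L^{-9}/n_i$. So the conditional mean increment of $h_j$ is at most
$$\frac{\langle v_j,v_{j-1}-v_j\rangle}{Ln}+\frac{8L^{-9}}n\ \le\ \frac{\|v_{j-1}\|^2-\|v_j\|^2}{2Ln}+\frac{8L^{-9}}n.$$

Let $\mathcal E_j=\frac1n\mathbb E\sum\|v_j\|^2$, where the sum is over the iterations executed. These quantities are finite, and $\mathcal E_0\le1$, by Bessel's inequality. From now on, $h_j$, $V_j$ and $X_j$ denote final values. By (ii), the initial value of $h_j$ is at most $L^{-2}$, so
$$\mathbb Eh_j\le2L^{-2}+\frac{\mathcal E_{j-1}-\mathcal E_j}{2L}\qquad(1\le j\le J).$$
These inequalities telescope. Since $h_j\ge0$ and $J<L$,
$$\sum_{j=1}^J\mathbb Eh_j\le3/L,\qquad \mathcal E_j\le5\quad\text{for all }j.\tag{10}$$

**Norms.** Write $V_j$ as the sum of its conditional mean increments plus a martingale. By Cauchy–Schwarz, the first part has second moment at most $\mathcal E_j$. The martingale has second moment at most $2\lambda_j^2d/n_j\le R^2/T_{j+1}^2$. Hence
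$$\mathbb E\|V_j\|^2\le12R^2/T_{j+1}^2,\qquad \mathbb E\|X_j\|^2\le48R^2.$$
By Markov's inequality and (10), with probability $1-O(1/L)$,
$$\|V_J\|\le L,\qquad\text{and}\qquad \|X_j\|\le LR,\quad h_j<\tfrac18\quad\text{for all }1\le j\le J.$$

**The component along $u$.** On this event, $\langle u,X_j\rangle<L^{-7}T_j$ for every $j\ge1$. Otherwise, whenever $\langle u,g\rangle\ge0$ and $\|g\|\le2\sqrt d$, the point $X_j+\sqrt{\omega_j}\,g$ would fall under (iii). Such $g$ have probability at least $\frac14$, which would force $h_j\ge\frac18$.

By Chebyshev's inequality, the loop stops early with probability at most $\sum_j1/n_j\le1/L$. If it does not stop early, $\langle u,V_0\rangle$ equals a sum of $n$ independent terms, with total mean at least $L^{-5}$ by (i) and total variance at most $1/n_0\le L^{-11}$. So $\langle u,V_0\rangle\ge L^{-5}/2$ with probability $1-O(1/L)$.

Finally, $V_J=V_0-\sum_{j=1}^JX_j/T_j$. When all these events hold,
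$$\langle u,V_J\rangle\ge L^{-5}/2-L^{-6}\ge L^{-6}\qquad\text{and}\qquad\|V_J\|\le L.\qquad∎$$

**Lemma 8.** *Suppose the projection of $w^*$ onto $S$ has norm at least $\epsilon/4$, and let $u$ be its direction. Then for some $(\tau,\nu)\in\mathcal T^2$, the output $v$ of Direction$(\tau,\nu)$ satisfies $\langle u,v\rangle\ge L^{-7}$ with probability at least $\frac12$.*

*Proof.* Call $z\ne0$ *$t$-far* if $\langle u,z\rangle\ge4L^{-11}(t/D)\|z\|$. By Assumption 1, a query at such a point has $q\ge\bar a_t$ and $\mu\ge\bar m_t$.

The *type* of a $1$-far point is the pair $(\tau,\nu)$ of the largest elements of $\mathcal T$ with $q\ge\bar a_\tau/4$ and $\mu\ge\bar m_\nu/4$. The vector $g$ is $1$-far when $\langle u,g\rangle\ge1/L$ and $\|g\|\le LD$, which has probability at least $\frac14$. Since $|\mathcal T|\le L/2$, some type has Gaussian measure at least $L^{-2}$. Take this type as the guess. The tests then have three properties.

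- Every $\psi_t$ is at least $\frac12$ at points of type $(\tau,\nu)$. For $t>\tau$, these points have $q<\bar a_t/4$, and Markov's inequality applies. For $t\le\tau$, the expected number of answers is at least $LK/8$, so $K$ answers arrive except with probability $e^{-L}$. By Hoeffding's inequality, $|\hat\mu-\mu|<\bar m_t/8$ except with probability $e^{-L}$. This suffices, because $\mu\ge\bar m_t/4$ for $t\le\nu$ and $\mu<\bar m_t/4$ for $t>\nu$.
- A seed is at most $e^{-L}$ wherever $\langle u,z\rangle<0$, by Hoeffding's inequality.
- A certificate $\psi_t$ is at most $e^{-L}$ at $t$-far points. This follows from the multiplicative Chernoff bound if $t>\tau$, and from Hoeffding's inequality otherwise.

In particular, $\pi_t:=\mathbb E\psi_t(g)\ge L^{-2}/2$ for every $t$. By construction, $\psi_{t_0}$ is a seed and $\psi_{t_1},\dots,\psi_{t_J}$ are certificates. We check the hypotheses of Lemma 3, with $R=L^{12}D$.

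(i) Let $t=t_0$. The slab $0\le\langle u,g\rangle\le\pi_t/2$ has measure at most $\pi_t/4$. So the region $\langle u,g\rangle>\pi_t/2$ contributes at least $3\pi_t/4-e^{-L}\ge\pi_t/2$ to $\mathbb E\psi_t(g)$. Therefore
$$\mathbb E[\psi_t(g)\langle u,g\rangle]\ge\pi_t^2/4-e^{-L}\ge L^{-5}.$$

(ii) Let $t=t_j$ with $1\le j\le J$, so that $f_j=(1-U_\rho\psi_t)^{L^3}$ with $\rho=L^{-3}$. The variable $U_\rho\psi_t(g)$ has mean $\pi_t$ and variance at most $\rho^2\pi_t$. It is therefore below $\pi_t/2$ with probability at most $4\rho^2/\pi_t\le8L^{-4}$. Hence
$$\mathbb Ef_j(g)\le8L^{-4}+e^{-L/4}\le L^{-2}.$$

(iii) Suppose $\langle u,z\rangle\ge L^5t$ and $\|z\|\le2L^{13}D$. If $\langle u,g'\rangle\ge-L$ and $\|g'\|\le L^2D$, then $\rho z+\sqrt{1-\rho^2}\,g'$ has inner product at least $t$ with $u$ and norm at most $3L^{10}D$. It is therefore $t$-far. Thus
$$U_\rho\psi_t(z)\le e^{-L^2/2}+L^{-4}+e^{-L}\le2L^{-4},$$
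and $f_j(z)\ge1-2/L\ge\frac12$. ∎

*Proof of Theorem 4.*

**Orientation.** Count $\perp$ as $0$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, one response satisfies $\mathbb Ee^{-\mu Y/2}\le1-q\mu^2/4$. So if $|\langle w^*,v\rangle|\ge r_0$, Orient returns the wrong sign with probability at most $e^{-L}$. Apart from this failure, its output has inner product greater than $-r_0$ with $w^*$. In particular, the initial $w$ satisfies $\|w-w^*\|\le\sqrt3$.

**One round.** We show that a round preserves the invariant $\zeta:=\|w-w^*\|\le r$. Let $\eta=\gamma r/4$, and let $w'$ be the updated vector. If $\zeta\le r/2$, then $\|w'-w^*\|\le r/2+\eta\le3r/4$, which is enough.

Otherwise, the projection of $w^*$ onto $w^\perp$ has norm $\zeta\sqrt{1-\zeta^2/4}\ge r/4\ge\epsilon/4$. By Lemma 8, except with probability $2^{-L}$, some run of Direction has inner product at least $L^{-7}$ with $u$. Suppose that no call to Orient fails. That vector is then unchanged, and each of the at most $L^3$ oriented vectors has inner product at least $-4L^{-12}$ with $u$. Their normalized sum satisfies
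$$\langle u,v\rangle\ge(L^{-7}-4L^{-9})/L^3\ge\gamma.$$
Normalization moves $w+\eta v$ by at most $\eta^2/2$, so
$$\langle w',w^*\rangle\ge\langle w,w^*\rangle+\eta\gamma r/4-\eta^2/2=\langle w,w^*\rangle+\eta^2/2.$$
Hence $\|w'-w^*\|^2\le r^2-\eta^2=r^2(1-\gamma^2/16)$, as required.

There are at most $L^{24}$ rounds. The total failure probability is at most
$$e^{-L}+L^{24}(2^{-L}+L^3e^{-L})\le2^{-L/2}\le\delta.$$

**Number of queries.** Fix any guess $(\tau,\nu)$. Taking $T=t_{j+1}/2$ in the definition of $Q$ shows that the chain built by Direction satisfies
$$t_j^2t_{j+1}^2c_\tau(t_j)\le4Q\qquad(0\le j\le J).$$
By (1), a call to $\psi_t$ uses at most $2L^{3+33p}c_\tau(t)$ queries, and an alarm makes $L^3$ such calls. The test $f_j$ is called at most $2n_j\le2L^{59}t_j^2t_{j+1}^2$ times. So a run of Direction uses at most $L^{67+33p}Q$ queries. A call to Orient uses at most $5L^{1+36p}N\le5L^{1+36p}Q$. There are at most $L^{27}$ runs of Direction and one more call than that to Orient, which gives the stated bound. ∎

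*Proof of Corollary 5.* Changing only constants, we may take $A=1/a_1$ and $B=1/m_1^2\ge1$. Then $a_t=t^\alpha/A$ and $m_t^2=t^{2\beta}/B$, so
$$Q_{\rm blind}=AB\max_TT^2\min\{1,T^{2-\alpha-2\beta}\}.$$
This has the stated order.

In the definition of $Q$ we may assume $\tau\le T$, because lowering $\tau$ to $T$ does not decrease $c_\tau(t)$ for any $t\le T$.

If $\beta\ge1$, the pairs with $T=\tau$ contribute $AB\tau^{4-\alpha-2\beta}$. Their maximum equals $Q_{\rm blind}$, so $Q=Q_{\rm blind}$. This is the third row of the table.

If $\beta\le1$, the pairs with $T=\tau$ contribute $AB\tau^{2-\alpha}$, and those with $T>\tau$ contribute
$$AT^2\min\{B\tau^{-\alpha},\ (2\tau)^{2-\alpha},\ T^{2-\alpha}\}.$$

For $\alpha\ge2$, both expressions are largest at $\tau=1$, where they equal $AB$ and $AT^{4-\alpha}$. This gives the second row.

For $\alpha\le2$, the first expression has maximum $ABD^{2-\alpha}$. The second is largest at $T=D$, where it has order $AD^2\tau^{-\alpha}\min\{B,\tau^2\}$. Its maximum over $\tau$ has order $AD^2\min\{B,D^2\}^{1-\alpha/2}$. The larger of the two maxima has order $ABD^2/\min\{B,D^2\}^{\alpha/2}$, which is the first row. ∎
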